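# Second-order bounds and linear scaling in the number of scenarios for weakly convex two-stage problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the global solution of nonconvex two-stage stochastic programs with $N_s$ scenarios and fixed numbers $N_x$ and $N_y$ of variables per stage. The algorithm MUSE-BB of Langiu et al. has first-order convergent lower bounds and terminates finitely, but its worst-case effort is exponential in $N_s$. We give a decomposition algorithm that certifies the minimum of a penalty function without using multipliers. For Lipschitz data, its effort is linear in $N_s$ and polynomial in the inverse tolerance $1/\varepsilon$. If the data are also weakly convex, it bounds this minimum on a node of small width $W$ to within $\tau W^2$, for any fixed $\tau>0$, with $O(N_s\log(1/W))$ convex single-scenario subproblems. This gives second-order convergence at strictly feasible points, at infeasible points, and at KKT points whose multipliers are dominated by the penalty parameter. If moreover the penalty function grows quadratically around a unique minimizer, $O(N_s\log^2(1/\varepsilon))$ subproblems suffice in total, even for non-Lipschitz value functions. The hidden constants depend on the dimensions, the domain, and the Lipschitz, curvature and growth constants of the penalty function, but not otherwise on $N_s$. We also construct instances on which these constants are uniform, while branch and bound with boxes and Lagrangian scenario bounds, without range reduction, needs at least $\min\{2^{N_s/8},(256\varepsilon)^{-(N_x-1)/2}\}$ nodes.

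**Keywords** Two-stage stochastic programming · Decomposition · Convergence order · Clustering · Complexity

## 1 Introduction

In a two-stage stochastic program, finitely many scenarios share one decision, and each then selects its own recourse. Once the shared decision is fixed, the scenarios are independent. A global solver should turn this independence into an effort proportional to the number of scenarios, and it should not pay heavily for high accuracy. We show that a growth condition on the problem as a whole is enough to achieve both.

### 1.1 Problem formulation and notation

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y_s\subset\mathbb R^m$, $s=1,\dots,N_s$, be compact boxes with nonempty interior, where $d:=N_x\ge1$ and $m:=N_y\ge 1$. We write $z=(x,y_1,\dots,y_{N_s})\in\mathcal Z:=\mathcal X\times\prod_s\mathcal Y_s$ and $z_s=(x,y_s)\in\mathcal Z_s:=\mathcal X\times\mathcal Y_s$. For weights $w_s>0$ summing to one, the deterministic equivalent is

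$$
f^*:=\min_{z\in\mathcal Z}\Big\{f(z):=\sum_s w_sf_s(z_s)\;:\;g_s(z_s)\le0\ \ \forall s\Big\}.\tag{DE}
$$

The vector $g_s$ collects the first-stage constraints $g_{\rm I}$ and the second-stage constraints $g_{{\rm II},s}$. We set $f^*=\infty$ if DE is infeasible. For a penalty parameter $\rho\ge0$, define

$$
v_s:=\max\{0,\max_j g_{s,j}\},\qquad p_s:=f_s+\rho v_s,\qquad v(z):=\sum_sw_sv_s(z_s),\qquad P:=f+\rho v .
$$

Then $P^*:=\min_{\mathcal Z}P\le f^*$.

A *node* is a sub-box $\mathcal Z^n\subset\mathcal Z$, and its width $W$ is its longest edge. The minimum of $P$ and the optimal value of DE on the node are $P^n$ and $f^n$. The Euclidean norm is $|\cdot|$, the number $D$ bounds the diameters of all $\mathcal Z_s$, and $w_{\min}:=\min_sw_s$. Constants named $C$ depend only on $d$ and $m$.

### 1.2 Literature overview

The projection-based decomposition algorithms of Cao and Zavala [2], Kannan [3], and Li and Grossmann [4] branch on $x$ and solve scenario problems globally. Robertson, Cheng and Scott [5] showed that their convergence order depends on the regularity of the scenario value functions. With optimal multipliers it is two for $C^2$ value functions and at least one for Lipschitz ones, and it can be below one otherwise. A low order can cause clustering of nodes near minimizers [6, 8], and at order two the prefactor matters as well [7].

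Langiu, Dahmen, Bongartz and Mitsos [1] proposed MUSE-BB, which branches on all variables and solves linear scenario relaxations. Their main results are first-order convergence for Lipschitz functions and relaxations, and finite termination [1, Lemma 2, Corollaries 2 and 3]. They also obtain second order at regular unconstrained minimizers by using optimal multipliers. For convex relaxations of the undecomposed problem, second order at KKT points, with a prefactor fixed by the relaxation, is due to Kannan and Barton [9].

Discretization gives formulations of size linear in $N_s$ and polynomial in $1/\varepsilon$, as in the work of Bienstock and Muñoz on polynomial problems [10]. Zhang and Sun [11] combine exact penalization with nonconvex cuts and prove iteration bounds polynomial in $1/\varepsilon$, given global subproblem solutions. Zhang and Jiang [12] close the duality gap with nonlinear multiplier functions, again using global subproblem solutions.

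### 1.3 Challenges of existing algorithms

Two questions remain in [1]. One is whether second-order bounds require optimal multipliers (Sect. 5.3 there). The other is whether exponential dependence on $N_s$ can be avoided without returning to the existing projection-based algorithms (Sect. 7 there).

Better multipliers do not settle the second question. Value functions can have concave kinks arbitrarily close to a minimizer with quadratic growth. Section 6 shows that Lagrangian bounds on boxes may then need a number of nodes that is exponential in $N_s$ or polynomial in $1/\varepsilon$.

### 1.4 A new decomposition algorithm

We do not convexify value functions. Instead we use the following fact. If a minimizer is moved a fraction $\theta$ of the way toward another good point, the objective rises by at most $\theta$ times a quantity that shrinks with the distance between the points. It therefore suffices to examine a net of first-stage points that is adapted to the shape of the near-optimal set. At each net point the scenarios decouple. A single distance bound in a scenario-weighted norm takes the place of second-stage branching.

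The results are as follows, for fixed $d$ and $m$.

- For Lipschitz data, the algorithm terminates after a number of subproblems linear in $N_s$ (Theorem 1).
- For Lipschitz, weakly convex data, its bounds on $P^n$ have second order with any prescribed prefactor (Theorem 2).
- If in addition $P$ grows quadratically around a unique minimizer, the total effort is $O(N_s\log^2(1/\varepsilon))$ (Theorem 3 and Corollary 2).

The first statement is expected in view of [10]. To our knowledge, the other two are new.

Several ingredients are borrowed. Affine rescaling and contraction toward an interior point are standard in derivative-free convex optimization [14], and approximately convex functions are studied in [15]. Shrinking grids with $O(\log(1/\varepsilon))$ rounds are used in [13] for functions lying between two parabolas, at a cost exponential in the total dimension. Our nets are built on the barycentric spanners of Awerbuch and Kleinberg [16]. Our range reduction is a form of optimization-based bound tightening [17].

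Sections 2 and 3 introduce the subproblems and the discretization, and Sect. 4 states the algorithm. Section 5 contains the analysis, Sect. 6 gives lower bounds, and Sect. 7 concludes.

## 2 Decomposable bounding subproblems

The following assumption is in force throughout.

**Assumption 1** (*Lipschitz functions*) On $\mathcal Z_s$, the function $f_s$ is $G_f$-Lipschitz and each $g_{s,j}$ is $G_g$-Lipschitz. We set $G:=G_f+\rho G_g$ and take $G>0$.

The second-order results need one more.

**Assumption 2** (*weakly convex functions*) On $\mathcal Z_s$, the functions $f_s+\frac{L_f}2|\cdot|^2$ and $g_{s,j}+\frac{L_g}2|\cdot|^2$ are convex.

Assumption 2 holds for functions with Lipschitz gradients and for finite maxima of such functions. We treat two settings together:

- $\gamma=1$ and $L:=4G$, under Assumption 1 alone;
- $\gamma=2$ and any positive $L\ge L_f+\rho L_g$, under Assumptions 1 and 2.

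The constants $G$ and $L$ are inputs of the algorithm. Distances are measured in the norm

$$
\|z\|:=\Big(\sum_sw_s|z_s|^\gamma\Big)^{1/\gamma}.
$$

In this norm $\mathcal Z$ has diameter at most $D$, and $P$ is $G$-Lipschitz.

**Lemma 1** (approximate convexity) *For $u^0,\dots,u^k\in\mathcal Z$ and $\alpha_i\ge0$ summing to one,*

$$
P\Big(\sum_i\alpha_iu^i\Big)\le\sum_i\alpha_i\Big[P(u^i)+\frac L2\|u^i-u^0\|^\gamma\Big].\tag{1}
$$

*Proof* For $\gamma=2$, each $p_s+\frac L2|\cdot-u^0_s|^2$ is convex, and hence so is $P+\frac L2\|\cdot-u^0\|^2$. Apply Jensen's inequality. For $\gamma=1$, the left side is at most $P(u^0)+G\sum_i\alpha_i\|u^i-u^0\|$, and $P(u^0)\le P(u^i)+G\|u^i-u^0\|$ for every $i$. □

A *subproblem* is specified by a scenario $s$, a fixed $x\in\mathcal X$ and a box $B\subset\mathcal Y_s$. It returns a point $y_{x,s,B}\in B$, together with its value, such that

$$
p_s(x,y_{x,s,B})\le\min_{y\in B}p_s(x,y)+L\operatorname{diam}(B)^\gamma.\tag{2}
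$$

This requires no global optimization. Let $y^B$ be the midpoint of $B$.

- For $\gamma=1$, the point $y^B$ satisfies (2).
- For $\gamma=2$, minimize the convex function $p_s(x,y)+\frac L2|y-y^B|^2$ over $B$, as in $\alpha$BB [18]. The error is at most $L\operatorname{diam}(B)^2/8$, which leaves room for an inexact solution.
- If the gradients of $f_s$ and $g_{s,j}$ are $L_f$- and $L_g$-Lipschitz, a linear program suffices. Replace these functions inside $p_s$ by their linearizations at $(x,y^B)$. The model differs from $p_s(x,\cdot)$ by at most $L\operatorname{diam}(B)^2/8$ on $B$, so its minimizer satisfies (2).

## 3 Discretization of the two stages

### 3.1 First-stage nets

A *frame* is a tuple of affinely independent points $a_0,\dots,a_d\in\mathcal X$. The barycentric coordinates of $x$ in the frame are denoted by $b_0(x),\dots,b_d(x)$.

A frame chosen from a finite set is a *spanner* of that set if $|b_i|\le2$ on the set for all $i$. Every finite set that affinely spans $\mathbb R^d$ has one [16]. To find it, start from any frame in the set and replace $a_i$ by $x$ whenever $|b_i(x)|>2$. Each exchange more than doubles the volume of the simplex, so the process ends.

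Put $T:=3(d+1)(2d+3)$. For a frame and an integer $\mu\ge1$, let $M:=T\mu$ and define the *net*

$$
\mathcal G:=\{x\in\mathcal X:\ Mb_i(x)\in\mathbb Z,\ |b_i(x)|\le3\ \ \forall i\}.\tag{3}
$$

It has at most $(6M+1)^d$ points.

**Lemma 2** (rounding toward the frame) *Let $x\in\mathcal X$ satisfy $|b_i(x)|\le3$ for all $i$. Then $\mathcal G$ contains points $c,c_0,\dots,c_d$ with the following properties.*

1. *Each has the form $(1-\theta)x+\theta\sum_i\xi_ia_i$ with $0<\theta\le1/\mu$, $\xi\ge0$ and $\sum_i\xi_i=1$.*
2. *The points $c_0,\dots,c_d$ are affinely independent, and $x-c=\sum_i\alpha_ic_i$ with $\sum_i\alpha_i=0$ and $\sum_i|\alpha_i|\le\frac12$.*

*Proof* For $t\in\{d+1,T\}$, set $k_i:=\lceil(M-t)b_i(x)\rceil$ and $R_t:=M-\sum_ik_i$. Then $R_t>t-(d+1)\ge0$. For $j=0,\dots,d$, define

$$
c^{t,j}:=\frac1M\Big(\sum_ik_ia_i+R_ta_j\Big).
$$

This point has the form in 1, with $\theta=t/M$ and $\xi_i=(k_i-(M-t)b_i(x)+R_t\delta_{ij})/t$. It is a convex combination of $x$ and the $a_i$, so it lies in $\mathcal X$ and has coordinates in $[-3,3]$. Its coordinates are multiples of $1/M$, so it lies in $\mathcal G$.

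Take $c:=c^{d+1,0}$ and $c_j:=c^{T,j}$. The $c_j$ arise from the $a_j$ by scaling with $R_T/M>0$ and a translation, so they are affinely independent. Let $\xi$ be the vector belonging to $c$. The numbers $b_i(x)-\xi_i$ sum to zero, and therefore

$$
x-c=\frac{d+1}M\sum_i(b_i(x)-\xi_i)\,a_i=\frac{d+1}{R_T}\sum_i(b_i(x)-\xi_i)\,c_i.
$$

Finally, $\sum_i|b_i(x)-\xi_i|\le3d+4$ and $R_T>2(d+1)(3d+4)$. □

### 3.2 Second-stage cells

Given $\hat z\in\mathcal Z$, a radius $r>0$ and $\mu$, we use cells that become coarser with the distance from $\hat y_s$. Let $q:=\lceil\sqrt m\,\mu^{1/\gamma}\rceil$, and let $J_s$ be the least integer $j\ge0$ with

$$
2^jr\ge\min\{D,\ r\,w_s^{-1/\gamma}\}.
$$

Put $Q_j:=\hat y_s+[-2^jr,2^jr]^m$. Divide $Q_0$ into cubes of side $r/q$. For $1\le j\le J_s$, divide the shell between $Q_{j-1}$ and $Q_j$ into cubes of side $2^{j-1}r/q$. The nonempty intersections of these cubes with $\mathcal Y_s$ form the family $\mathcal B_s$. It has at most $(J_s+1)(4q)^m$ members.

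For $x\in\mathcal G$ and any choice of cells $B_s\in\mathcal B_s$, we call $(x,y_{x,1,B_1},\dots,y_{x,N_s,B_{N_s}})$ a *sample point*. There are exponentially many sample points, but they are never enumerated.

**Lemma 3** (sampling error) *Let $z\in\mathcal Z$ satisfy $x\in\mathcal G$ and $\|z-\hat z\|\le r$. Then some sample point $\tilde z$ with the same $x$ satisfies*

$$
\|\tilde z-z\|^\gamma\le2r^\gamma/\mu,\qquad P(\tilde z)\le P(z)+2Lr^\gamma/\mu.
$$

*Proof* Since $|y_s-\hat y_s|\le\min\{D,rw_s^{-1/\gamma}\}$, the point $y_s$ lies in a cell $B_s\in\mathcal B_s$. Points of the $j$th shell have distance at least $2^{j-1}r$ from $\hat y_s$. Hence

$$
\operatorname{diam}(B_s)\le\mu^{-1/\gamma}\max\{r,|y_s-\hat y_s|\}.
$$

It follows that $\sum_sw_s\operatorname{diam}(B_s)^\gamma\le2r^\gamma/\mu$. The sample point for these cells satisfies the first inequality, and by (2) also the second. □

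## 4 Proposed algorithm

The *state* consists of a gap $\eta$, a radius $r$, an incumbent $\hat z$, and points $z^0,\dots,z^d\in\mathcal Z$ whose first-stage parts $a_0,\dots,a_d$ form a frame.

**Algorithm 1** (input: $\mathcal Z$, $\rho$, $\gamma$, $G$, $L$, $D$, and a tolerance $\varepsilon>0$)

*Initialization.* Set $\eta:=\eta_0:=GD+LD^\gamma$ and $r:=D$. Choose any $\hat z\in\mathcal Z$ and a spanner $a_0,\dots,a_d$ of the vertices of $\mathcal X$. Put $z^i:=(a_i,\hat y)$.

While $\eta>\varepsilon$, perform the following iteration.

1. *Discretization.* Set $\eta':=\eta/2$ and $\mu:=\lceil64+8Lr^\gamma/\eta\rceil$. Form $\mathcal G$ and the families $\mathcal B_s$.
2. *Subproblems.* Compute $y_{x,s,B}$ for all $x\in\mathcal G$, all $s$ and all $B\in\mathcal B_s$.
3. *Incumbent.* For $x\in\mathcal G$, obtain the best sample point $z(x)$ by choosing the best cell in each scenario. Let $\hat z'$ be the best of the points $z(x)$, and put $U:=P(\hat z')$.
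4. *Frame.* Compute a spanner $a_0',\dots,a_d'$ of $\mathcal G^+:=\{x\in\mathcal G:P(z(x))\le U+\eta'\}$.
5. *Range reduction (optional).* Let $\varrho^\gamma$ be the largest value, over $x\in\mathcal G^+$, of the linear program
$$
\max_\pi\ \sum_{s,B}w_s\pi_{s,B}\,\big|(x,y_{x,s,B})-\hat z'_s\big|^\gamma\quad\text{s.t.}\quad\sum_{s,B}w_s\pi_{s,B}\,p_s(x,y_{x,s,B})\le U+\eta',\tag{4}
$$
where each $(\pi_{s,B})_{B\in\mathcal B_s}$ is a probability vector. Set $r':=\varrho+r/4$. In the variant without range reduction, set $r':=D$.
6. *Update.* Replace the state by $(\eta',r',\hat z',z(a_0'),\dots,z(a_d'))$.

*Output.* Return $\hat z$ and the bound $\ell:=P(\hat z)-\eta$.

The algorithm performs $K:=\max\{0,\lceil\log_2(\eta_0/\varepsilon)\rceil\}$ iterations. A subscript $k$ refers to the iteration that starts with $\eta_k=2^{-k}\eta_0$. This iteration solves at most

$$
C\mu_k^{\,d+m/\gamma}\sum_s(J_s+1)\tag{5}
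$$

subproblems, and they are mutually independent.

The remaining arithmetic is of the same order as (5). Problem (4) is a multiple-choice knapsack linear program, which can be solved in time linear in its number of variables [19]. Step 4 needs $O(\log M)$ passes through $\mathcal G^+$, because in lattice coordinates the simplex determinants are nonzero integers of size at most $d!(6M)^d$.

## 5 Theoretical results

We first show that the bound $\ell$ is valid. We then derive the convergence order in Sect. 5.2 and the total effort under growth conditions in Sect. 5.3.

### 5.1 Preliminaries

Fix a global minimizer $z^*$ of $P$ on $\mathcal Z$.

**Definition 1** (*valid state*) A state is valid if, for all $i$,

- (V1) $P(\hat z)\le P^*+\eta$ and $P(z^i)\le P^*+2\eta$;
- (V2) $\|z^*-\hat z\|\le r$ and $\|z^i-\hat z\|\le r$;
- (V3) $|b_i(x^*)|\le3$.

**Lemma 4** (validity) *In both variants of Algorithm 1, every step is well defined and every state is valid.*

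*Proof* The initial state satisfies (V1) because $P$ varies by at most $GD$, and (V2) because $r=D$. It satisfies (V3) because $|b_i|\le2$ at the vertices of $\mathcal X$, and hence on all of $\mathcal X$.

Now consider an iteration that starts from a valid state. Apply Lemma 2 to $x^*$, obtaining $c,c_0,\dots,c_d$.

**Good sample points:** Write any one of these net points as $(1-\theta)x^*+\theta\sum_i\xi_ia_i$, and lift it to

$$
u:=(1-\theta)z^*+\theta\sum_i\xi_iz^i\in\mathcal Z.
$$

By (V2), we have $\|u-\hat z\|\le r$, $\|z^i-z^*\|\le2r$ and $\|u-z^*\|\le2r/\mu$. Inequality (1) with base point $z^*$, together with (V1), gives

$$
P(u)\le P^*+(2\eta+2Lr^\gamma)/\mu.
$$

By Lemma 3 and the choice of $\mu$, there is a sample point $\tilde z$ over the same net point with

$$
P(\tilde z)\le P^*+\frac{2\eta+4Lr^\gamma}\mu\le P^*+\eta',\qquad\|\tilde z-z^*\|\le\Big(\frac2\mu+\sqrt{\frac2\mu}\Big)r\le\frac r4.\tag{6}
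$$

**Objective values:** By (6), $P^*\le U\le P^*+\eta'$, and $c,c_0,\dots,c_d$ all belong to $\mathcal G^+$. Thus $\mathcal G^+$ affinely spans $\mathbb R^d$, and Step 4 is well defined. Moreover, $P(z(a_i'))\le U+\eta'\le P^*+2\eta'$. This proves (V1) for the new state.

**Frame:** Let $b'$ denote the coordinates in the new frame, so that $|b_j'|\le2$ on $\mathcal G^+$. Since $b_j'$ is affine, Lemma 2 gives

$$
|b_j'(x^*)|=\Big|b_j'(c)+\sum_i\alpha_ib_j'(c_i)\Big|\le2+\tfrac12\cdot2=3.
$$

This proves (V3).

**Radius:** Without range reduction, (V2) is trivial. With it, each sample point of value at most $U+\eta'$ defines a feasible 0–1 vector in (4), and so lies within $\varrho$ of $\hat z'$. This applies to the points $z(a_i')$ and to $\tilde z$. By (6), $\|z^*-\hat z'\|\le\varrho+r/4=r'$. □

### 5.2 Finite termination and convergence order

**Theorem 1** (finite termination) *In either setting of Sect. 2, Algorithm 1 returns $\hat z$ and $\ell$ with*

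$$
\ell\le P^*\le P(\hat z)\le\ell+\varepsilon.
$$

*Without range reduction, it solves at most $CN_s\big[K+(LD^\gamma/\varepsilon)^{d+m/\gamma}\big]$ subproblems.*

*Proof* The inequalities follow from (V1) and the final gap $\eta\le\varepsilon$. Without range reduction, $J_s=0$ and $\mu_k\le65+8LD^\gamma/\eta_k$. Insert this into (5) and sum the geometric series, using $\eta_{K-1}>\varepsilon$. □

The next statement transfers the result to DE without any constraint qualification.

**Corollary 1** (constrained problems) *Let $\delta>0$ and $\rho:=(2G_fD+\varepsilon)/\delta$. Then the output either proves that DE is infeasible, or satisfies $f(\hat z)\le f^*+\varepsilon$ and $v(\hat z)\le\delta$.*

*Proof* If $\ell>f(\hat z)+G_fD$, then $f^*\ge\ell>\max_{\mathcal Z}f$, so DE is infeasible. Otherwise $\rho v(\hat z)=P(\hat z)-f(\hat z)\le G_fD+\varepsilon\le\rho\delta$. In addition, $f(\hat z)\le\ell+\varepsilon\le f^*+\varepsilon$. □

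Here $v$ is the weighted mean violation. As usual, the incumbent is feasible only up to a tolerance.

We next use Algorithm 1 as a lower bounding scheme on the nodes of MUSE-BB. Following [9] and [1, Definition 4], a scheme has order $\beta$ at a feasible point if it underestimates $f^n$ by $O(W^\beta)$ on the nodes containing that point. At an infeasible point, the same is required for the minimum violation

$$
\operatorname{vio}^n:=\min_{z\in\mathcal Z^n}\Big(|g_{\rm I}(x)_+|^2+\sum_s|g_{{\rm II},s}(z_s)_+|^2\Big)^{1/2}.
$$

We call $\bar z$ *stationary* if the directional derivative of $P$ at $\bar z$ is nonnegative toward every point of $\mathcal Z$. For differentiable data, this includes every KKT point of DE whose multipliers $\nu_s\ge0$ for $g_s$ satisfy $\sum_j\nu_{s,j}\le\rho w_s$. Indeed, the Lagrangian then lies below $P$ and agrees with it at $\bar z$. Each KKT point is therefore covered once $\rho$ is large enough.

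**Theorem 2** (convergence order) *Consider either setting of Sect. 2, and let $\tau>0$ and $\beta\ge\gamma$. On a node of width $W$, run Algorithm 1 without range reduction, with $D=\sqrt{d+m}\,W$ and $\varepsilon=\tau W^\beta$. Its output $\ell^n$ satisfies*

$$
P^n-\tau W^\beta\le\ell^n\le P^n\le f^n,\tag{7}
$$

*and the number of subproblems is at most*

$$
CN_s\Big[\log_2\Big(2+\frac{GW+LW^\gamma}{\tau W^\beta}\Big)+\Big(\frac{LW^{\gamma-\beta}}\tau\Big)^{d+m/\gamma}\Big].\tag{8}
$$

*For nodes containing a given point $\bar z$, the following hold.*

1. *If $\bar z$ is feasible, then $f^n-\ell^n\le G\sqrt{d+m}\,W+\tau W^\beta$.*
2. *If $\gamma=2$ and $\bar z$ is feasible and stationary, then $f^n-\ell^n\le\frac L2(d+m)W^2+\tau W^\beta$.*
3. *If $\bar z$ is strictly feasible, or is a feasible local minimizer of $P$, then $f^n-\ell^n\le\tau W^\beta$ for all small $W$.*
4. *If $\bar z$ is infeasible, a second run on the squared violation yields a lower bound on $\operatorname{vio}^n$ with error $O(\tau W^\beta)$ for all small $W$. Its cost is (8), with the constants of the squared violation.*

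*Proof* Statements (7) and (8) are Theorem 1 applied to the node. Coordinates that are fixed on the node are dropped.

**Feasible points:** We have $f^n\le f(\bar z)=P(\bar z)$. Lipschitz continuity gives $P^n\ge P(\bar z)-GD$, which proves 1.

In case 2, the point $\bar z$ is stationary for the convex function $P+\frac L2\|\cdot-\bar z\|^2$, and so minimizes it on $\mathcal Z$. Hence $P^n\ge P(\bar z)-\frac L2D^2$.

In case 3, $P^n=f^n$ on small nodes. Either the whole node is feasible, or $\bar z$ minimizes $P$ on it.

**Infeasible points:** Use the weights $1/N_s$, and replace $p_s$ by

$$
h_s:=|(g_{\rm I})_+|^2/N_s+|(g_{{\rm II},s})_+|^2 .
$$

These functions are Lipschitz. Under Assumption 2 they are weakly convex, because $t\mapsto t_+^2$ is convex, nondecreasing, and Lipschitz on bounded sets. The minimum of their average on the node is $(\operatorname{vio}^n)^2/N_s$.

Let $\ell$ be the resulting bound, and put $\lambda:=(N_s\max\{\ell,0\})^{1/2}$. Then $0\le(\operatorname{vio}^n)^2-\lambda^2\le N_s\tau W^\beta$. On small nodes containing $\bar z$, continuity gives $\operatorname{vio}^n\ge\sigma$ for some fixed $\sigma>0$. Thus $0\le\operatorname{vio}^n-\lambda\le N_s\tau W^\beta/\sigma$. □

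For $\beta=\gamma=1$, Theorem 2 gives first order everywhere with $O(N_s)$ evaluations per node, as in [1]. For $\beta=\gamma=2$, it gives second order in cases 2–4 with $O(N_s\log(1/W))$ convex subproblems as $W\to0$. In case 3 the prefactor can be made arbitrarily small at a constant factor in cost. Orders $\beta>\gamma$ are available at a cost polynomial in $1/W$. We do not claim second order at nonstationary points on the boundary of the feasible set.

### 5.3 Effort under growth conditions

**Definition 2** (*growth modulus*) A concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ is a growth modulus if there is a point $z^\circ$, not necessarily in $\mathcal Z$, such that

$$
\|z-z^\circ\|^\gamma\le\omega(P(z)-P^*)\qquad\forall z\in\mathcal Z.
$$

The constant $D^\gamma$ is always a growth modulus. By concavity, $\omega(t)/t$ is nonincreasing, and in particular $\omega(2t)\le2\omega(t)$. The algorithm does not use $\omega$ or $z^\circ$.

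**Lemma 5** (contraction of the radius) *With range reduction, every growth modulus satisfies*

$$
4^{-k}D\le r_k\le6\,\omega(\eta_k)^{1/\gamma}+4^{-k}D,\qquad\mu_k\le81+576\,L\,\omega(\eta_k)/\eta_k.
$$

*Proof* The lower bound follows from $r_{k+1}\ge r_k/4$.

Let $\pi$ be feasible in (4). Draw one cell per scenario according to $\pi$, and let $z$ be the resulting random sample point. The objective of (4) is $\mathbb E\|z-\hat z'\|^\gamma$. The constraint and Lemma 4 give

$$
\mathbb E[P(z)-P^*]\le U+\eta'-P^*\le2\eta'.
$$

By Jensen's inequality, $\mathbb E\|z-z^\circ\|^\gamma\le\omega(2\eta')\le2\omega(\eta')$. We also have $\|\hat z'-z^\circ\|^\gamma\le\omega(\eta')$. Minkowski's inequality now yields $\varrho\le3\omega(\eta')^{1/\gamma}$.

The upper bound on $r_k$ holds for $k=0$. If it holds for $k$, then

$$
r_{k+1}\le3\omega(\eta_{k+1})^{1/\gamma}+\tfrac32\omega(\eta_k)^{1/\gamma}+4^{-k-1}D\le6\omega(\eta_{k+1})^{1/\gamma}+4^{-k-1}D,
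$$

because $\omega(\eta_k)\le2\omega(\eta_{k+1})$.

Consequently $r_k^\gamma\le72\,\omega(\eta_k)+2\cdot4^{-k}D^\gamma$. Since $LD^\gamma\le\eta_0=2^k\eta_k$, the bound on $\mu_k$ follows from Step 1. □

**Theorem 3** (total effort) *Consider either setting of Sect. 2, and let $\omega$ be a growth modulus. With range reduction, Algorithm 1 solves at most*

$$
C\,N_s\,K\,\min\Big\{K,\log_2\frac2{w_{\min}}\Big\}\Big(1+\frac{L\,\omega(\varepsilon)}\varepsilon\Big)^{d+m/\gamma}
$$

*subproblems.*

*Proof* For $k<K$ we have $\eta_k>\varepsilon$, and hence $\omega(\eta_k)/\eta_k\le\omega(\varepsilon)/\varepsilon$. The lower bound on $r_k$ and the definition of $J_s$ give $J_s\le\min\{2k,\lceil\log_2(1/w_s)\rceil\}$. Insert these estimates and Lemma 5 into (5), and sum over $k$. □

The most important case is a linear modulus. It corresponds to quadratic growth for $\gamma=2$ and to a sharp minimum for $\gamma=1$.

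**Assumption 3** (*growth of order $\gamma$*) There are a feasible point $z^\circ$ and constants $\rho_0\ge0$ and $\kappa>0$ such that

$$
f(z)+\rho_0v(z)\ge f(z^\circ)+\kappa\|z-z^\circ\|^\gamma\qquad\forall z\in\mathcal Z.
$$

**Corollary 2** (linear scaling without clustering) *Consider either setting of Sect. 2. Let Assumption 3 hold and $\rho\ge\rho_0+1$. With range reduction, Algorithm 1 solves at most*

$$
C\,(1+L/\kappa)^{d+m/\gamma}\,N_s\,K\,\min\{K,\log_2(2/w_{\min})\}
$$

*subproblems. Its output satisfies*

$$
f^*-\varepsilon\le\ell\le f^*,\qquad f(\hat z)\le f^*+\varepsilon,\qquad v(\hat z)+\kappa\|\hat z-z^\circ\|^\gamma\le\varepsilon.
$$

*Proof* We have $P(z)\ge f(z^\circ)+v(z)+\kappa\|z-z^\circ\|^\gamma$ on $\mathcal Z$, with equality at $z^\circ$. Thus $P^*=f^*=f(z^\circ)$, and $\omega(t)=t/\kappa$ is a growth modulus. Apply Theorems 1 and 3. □

For a fixed instance, each halving of the gap therefore costs a bounded number of subproblems. For a family with $G$, $L$, $D$ and $1/\kappa$ bounded, the effort is $O(N_s\log^2(1/\varepsilon))$.

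The role of $\rho$ in this uniformity deserves a comment. If the constraints are convex, then $L_g=0$, and for $\gamma=2$ the parameter $\rho$ enters only through the logarithm $K$. With nonconvex constraints and a necessary penalty of order $N_s$, the bound is polynomial in $N_s$ rather than linear.

Assumption 3 follows from standard conditions on DE. None of them concerns the individual recourse problems.

**Lemma 6** (sufficient conditions) *Let $\gamma=2$, and let $z^\circ$ be the unique global minimizer of DE, whose feasible set is $\mathcal F$. Suppose that, for some $\kappa_0,c>0$ and all $z\in\mathcal Z$ near $z^\circ$,*

$$
f(z)\ge f^*+\kappa_0\|z-z^\circ\|^2\ \text{ if } z\in\mathcal F,\qquad\operatorname{dist}(z,\mathcal F)\le c\,v(z).
$$

*Then Assumption 3 holds.*

*Proof* For $z$ near $z^\circ$, a nearest feasible point $\bar z$ is also near $z^\circ$. If $\rho_0\ge c(G_f+\kappa_0D)$, then

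$$
f(z)+\rho_0v(z)\ge f(\bar z)+\kappa_0D\|z-\bar z\|\ge f^*+\kappa_0\big(\|\bar z-z^\circ\|^2+\|z-\bar z\|^2\big)\ge f^*+\tfrac{\kappa_0}2\|z-z^\circ\|^2.
$$

Now consider the compact complement of an open neighborhood of $z^\circ$ on which this holds. As $\rho_0\to\infty$, the minimum of $f+\rho_0v$ on this set increases to the minimum of $f$ over its feasible part, which exceeds $f^*$ and may be infinite. A large $\rho_0$ and a small $\kappa$ therefore work on all of $\mathcal Z$. □

For $C^1$ constraints, the error bound in Lemma 6 holds under the Mangasarian–Fromovitz condition for DE at $z^\circ$ [20]. Neither unique multipliers nor strict complementarity is needed.

**Example 1** Take one scenario with $x\in[-1,1]$, $y\in[0,1]$, $f=x^2-x+2y$ and $g=x-y^2$. The value function $x^2-x+2\sqrt{x_+}$ is not Lipschitz at its minimizer $x=0$. Nevertheless $f+v\ge x^2+2y-y^2\ge x^2+y^2$. Assumptions 1–3 thus hold with $\gamma=2$ and $\rho_0=\kappa=1$.

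Several minimizers can be handled by branching on $x$, provided their first-stage parts differ.

**Corollary 3** (several minimizers) *Consider either setting of Sect. 2. Let $\mathcal Z^\circ$ be a finite set of global minimizers of DE whose first-stage parts are at least $\sigma\in(0,D]$ apart, and suppose $P\ge f^*+\kappa\operatorname{dist}(\cdot,\mathcal Z^\circ)^\gamma$ on $\mathcal Z$. Partition $\mathcal X$ into boxes of diameter at most $\sigma/4$. Run Algorithm 1 with range reduction on all resulting nodes in step, using the same $D$ and $\eta_0$. Before each iteration, discard the nodes whose bound $P(\hat z)-\eta$ exceeds the best incumbent value. Then each node obeys the subproblem bound of Corollary 2, with $\kappa$ replaced by $\kappa(\sigma/4D)^\gamma$.*

*Proof* A node containing a minimizer is never discarded. Hence the best incumbent value is at most $f^*+\eta_k$, and every node that enters iteration $k$ has $P^n\le f^*+2\eta_k$.

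At most one point of $\mathcal Z^\circ$ has its first-stage part within $\sigma/4$ of the node's first-stage box. Call it $z^\circ$, choosing any point of $\mathcal Z^\circ$ if there is none. For $z$ in the node, either $z^\circ$ is a nearest point of $\mathcal Z^\circ$, or $\operatorname{dist}(z,\mathcal Z^\circ)\ge\sigma/4$. In both cases $\|z-z^\circ\|\le(4D/\sigma)\operatorname{dist}(z,\mathcal Z^\circ)$.

The node therefore has the growth modulus $\omega(t)=(4D/\sigma)^\gamma(t+P^n-f^*)/\kappa$. In each iteration it enters, $\omega(\eta_k)/\eta_k\le3(4D/\sigma)^\gamma/\kappa$. Conclude as in Theorem 3. □

## 6 Comparison with lower bounds

### 6.1 Branch and bound with Lagrangian bounds

For a problem with only box constraints, the best bound obtainable by dualizing nonanticipativity on a node is

$$
\mathrm{LD}^n:=\sup\Big\{\sum_sw_s\min_{z_s\in\mathcal Z^n_s}\big[f_s(z_s)+\lambda_s^\top x\big]\ :\ \sum_sw_s\lambda_s=0\Big\}.
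$$

It dominates the bounds of MUSE-BB and of its dualized extension. For $\mathcal Y_s^n=\mathcal Y_s$, it is the ideal projection-based bound of [5]. By the minimax theorem, it also dominates the bound obtained by replacing each $f_s$ in DE by a continuous convex underestimator.

**Example 2** Let $d\ge2$, $m=1$, $N_s=2N$ and $w_s=1/N_s$, and let all variables range over $[-1,1]$. With $u(x):=\sum_ix_i$, define for $s=1,\dots,N$

$$
f_s=2\,\big|u(x)-y_s|y_s|\big|-y_s^2,\qquad f_{N+s}=2|u(x)|+|x|^2+y_{N+s}^2 .
$$

There are no further constraints. The derivative of $y|y|$ is 2-Lipschitz, so Assumption 2 holds with $L=6$. The constants $G$ and $D$ depend only on $d$.

Since $\big|u-y_s|y_s|\big|+|u|\ge y_s^2$, we have $f_s+f_{N+s}\ge|x|^2+y_s^2+y_{N+s}^2$. Thus $f^*=0$, and Assumption 3 holds with $\gamma=2$, $z^\circ=0$ and $\kappa=\frac12$, for every $N$.

**Theorem 4** (lower bound for boxes) *In Example 2, let $0<\varepsilon\le1/256$. Every cover of $\mathcal Z$ by boxes with $\mathrm{LD}^n\ge-\varepsilon$ has at least*

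$$
\min\big\{2^{N_s/8},\ (256\varepsilon)^{-(d-1)/2}\big\}
$$

*members. If no second-stage variable is branched, it has at least $(256\varepsilon)^{-(d-1)/2}$ members.*

*Proof* Put $t:=4\sqrt\varepsilon$, so that $t^2\le\sqrt\varepsilon$. Draw a random point of $\mathcal Z$ as follows. Let $x$ be uniform on the $(d-1)$-dimensional ball $\{u(x)=0,\ |x|\le\sqrt\varepsilon\}$. Let $y_1,\dots,y_N$ be independent and uniform on $\{-t,t\}$, and set the other $y_s$ to zero.

We bound the probability of a box of the cover that contains some point $\bar z$ of the support. Let $x^{\rm lo}$ and $x^{\rm up}$ be the lower and upper corners of its first-stage part $\mathcal X^n$.

**Case 1:** $u(x^{\rm lo})>-t^2$ or $u(x^{\rm up})<t^2$. Every point of $\mathcal X^n$ with $u=0$ is then within $\ell_1$-distance $t^2$ of that corner. The probability of the box is at most $(t^2/\sqrt\varepsilon)^{d-1}=(256\varepsilon)^{(d-1)/2}$.

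**Case 2:** At least $N/4$ of the intervals $\mathcal Y_1^n,\dots,\mathcal Y_N^n$ miss $t$ or $-t$. The probability is then at most $2^{-N/4}=2^{-N_s/8}$.

**No other case occurs:** Suppose that neither case applies. Moving from $\bar x$ toward the two corners gives points $x^\pm\in\mathcal X^n$ with $u(x^\pm)=\pm t^2$ and $|x^\pm-\bar x|\le t^2$. Their midpoint $\tilde x$ satisfies $u(\tilde x)=0$ and $|\tilde x|\le2\sqrt\varepsilon$. For any multipliers, we bound the minima in $\mathrm{LD}^n$ as follows.

- If $s\le N$ and $\pm t\in\mathcal Y_s^n$, average the values at $(x^+,t)$ and $(x^-,-t)$. This gives $-t^2+\lambda_s^\top\tilde x$.
- For the other $s\le N$, the point $(\tilde x,\bar y_s)$ gives $t^2+\lambda_s^\top\tilde x$.
- For $s>N$, the point $(\tilde x,0)$ gives at most $4\varepsilon+\lambda_s^\top\tilde x$.

The multiplier terms cancel in the weighted sum. More than three quarters of the scenarios $s\le N$ are of the first kind, so

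$$
\mathrm{LD}^n\le\tfrac12\big(-\tfrac34t^2+\tfrac14t^2\big)+2\varepsilon=-2\varepsilon.
$$

This contradicts $\mathrm{LD}^n\ge-\varepsilon$.

**Conclusion:** The probabilities of the boxes sum to at least one, which gives the first bound. Without second-stage branching, Case 2 cannot occur, which gives the second. □

The leaves of a completed branch-and-bound tree form such a cover, whatever rules are used for branching on boxes and selecting nodes. The theorem does not account for range reduction.

For $\varepsilon=2^{-N_s}$ and $N_s\ge12$, any such tree has at least $2^{N_s/8}$ leaves. By Corollary 2, Algorithm 1 solves the same instances with $O(N_s^2\log N_s)$ univariate convex subproblems.

The example also shows that multipliers cannot provide the small prefactor of Theorem 2. On the node $[-t,t]^{d+N_s}$, the averaging argument with $x^\pm=\pm t^2e_1$ gives $f^n-\mathrm{LD}^n\ge t^2/2=W^2/8$.

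### 6.2 Number of evaluations

The last result uses the classical technique of hiding a perturbation where an algorithm has not looked [14].

**Proposition 1** (necessary effort) *There are constants $G_0$ and $L_0$ with the following property. Consider a deterministic algorithm that evaluates individual functions $f_s$ and their derivatives at points. Suppose it returns $\hat z$ and $\ell$ with $\ell\le f^*\le f(\hat z)\le\ell+\varepsilon$ for all box-constrained instances whose functions are $G_0$-Lipschitz with $L_0$-Lipschitz gradients. On the instance $f_s=|z_s|^2$, $w_s=1/N_s$, $\mathcal Z_s=[-1,1]^{d+m}$, it makes at least $\frac{N_s}2(\log_{16}(1/\varepsilon)-1)$ evaluations.*

*Proof* Fix a smooth function $\psi$ with $\psi(0)=1$ and support in the open ball of radius $\frac12$. For $t=4^{-j}$ with $j\ge1$, the balls of radius $t/2$ around $te_1$ are pairwise disjoint.

Suppose that $t^2>\varepsilon$, and that more than half of the scenarios are never evaluated in the corresponding ball. Subtract $4t^2\psi((z_s-te_1)/t)$ from their objectives. The first and second derivatives remain bounded independently of $t$, and this determines $G_0$ and $L_0$.

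The algorithm receives the same answers as before, so it again returns some $\ell\ge-\varepsilon$. But the new objective is below $-t^2<-\varepsilon$ at $x=te_1$, $y=0$, a contradiction. Each ball with $t^2>\varepsilon$ thus receives at least $N_s/2$ evaluations. □

With linear subproblems, Algorithm 1 makes two evaluations per subproblem. For smooth instances with equal weights and bounded constants, Corollary 2 is therefore optimal up to a factor $O(\min\{\log(1/\varepsilon),\log(2N_s)\})$.

## 7 Summary and outlook

For fixed stage dimensions, we have strengthened the convergence results of [1] in two respects. For Lipschitz, weakly convex data, decomposable bounds on the penalized problem reach second order with an arbitrary prefactor and without multipliers. Under quadratic growth of the penalty function, the total number of convex scenario subproblems is linear in $N_s$ and polylogarithmic in $1/\varepsilon$. Theorem 4 shows that Lagrangian bounds on boxes alone cannot achieve this combination.

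The results are theoretical, and we report no computations. The constants are large and exponential in $N_x$ and $N_y$, and valid Lipschitz and curvature bounds must be supplied. If the optimal recourse at an optimal first-stage decision is not unique, our bounds remain linear in $N_s$ but are only polynomial in $1/\varepsilon$. It is open whether the remaining logarithmic factor can be removed, and whether the nets can be explored adaptively enough to compete in practice.
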